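# The infinite elements needed by Minty type vector variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each compactification of the image space $Y$ yields a Dini derivative with infinite elements and a Minty vector variational inequality. We ask for which compactifications this inequality is equivalent to the increasing-along-rays property. Here $Y$ is a separable Banach space, ordering cones are closed and convex with nonempty interior, and the positive scalarizations of the primitive function are radially lower semicontinuous. Among the compactifications to which translations and dilations extend, there is a least one that gives the equivalence for all cones, namely astral space. In $\mathbb R^m$ there is also a least one for the cones whose lineality space has dimension less than $r$. It is cosmic space for $r=1$ and astral space for $r=m$. No metrizable compactification, invariant or not, serves all cones if $\dim Y\ge2$, or all pointed cones if $\dim Y=\infty$. For a single cone and an invariant metrizable compactification we give a necessary and sufficient condition.

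**Keywords.** Minty vector variational inequality, increasing-along-rays property, infinite elements, cosmic space, astral space.

**Mathematics Subject Classification.** 47J20, 49J52, 54D35, 90C29

## Introduction

Variational inequalities (VI) of Minty type [10] were brought into vector optimization by Giannessi [9]. For a scalar function $\phi$, the differential Minty VI is

$$\phi'_-(x,x^*-x)\le0,\qquad x\in K,\tag{1}$$

where $\phi'_-$ is the lower Dini directional derivative. Under radial lower semicontinuity, $x^*\in\ker K$ solves (1) exactly when $\phi$ increases along the rays starting at $x^*$ [3]. Singular monotone functions show that the derivative must be allowed to take the value $-\infty$.

To obtain a vector version, Crespi, Ginchev and Rocca [4] add to the image space $Y$ one infinite element for each direction. For $Y=\mathbb R^m$ the result is the cosmic space $\tilde Y$ of [11]. They show that in $\mathbb R^m$ increase along rays implies the extended VI. They prove the converse under an additional condition on the infinite elements of the derivative, and show that without this condition it fails for a half-plane. Later papers use the same infinite elements [6], or pass to lattices of sets and scalarized inequalities [5, 6].

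We ask which infinite elements are actually needed. Every compactification of $Y$ defines a Minty VI. We call the compactification *exact* for a cone $C$ if this VI is equivalent to increase along rays, under the semicontinuity assumption of [4]. A smaller compactification gives a weaker inequality, so the problem is to find how small an exact compactification can be. To our knowledge it has not been considered before.

For separable Banach spaces, and compactifications to which translations and dilations extend, we obtain the following answer.

- The least compactification exact for all cones is astral space (Theorem 3). In $\mathbb R^m$ this space was introduced by Dudík, Schapire and Telgarsky [8] in order to minimize convex functions at infinity. It is built so that linear functionals extend continuously. We show that the Minty VI forces them to extend.
- In $\mathbb R^m$, the space $\tilde Y$ of [4] is the least compactification exact for all pointed cones. Each further dimension of the lineality space requires one more direction to be recorded in the infinite elements (Theorem 4).

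Section 5 shows, with no invariance assumption, that metrizable compactifications cannot serve all cones when $\dim Y\ge2$. It also decides when an invariant metrizable compactification is exact for a given cone.

Exactness of the spaces above follows by scalarization, as in [4]. The main work is to show that nothing smaller will do. For this we construct in Section 2 a curve with very large Dini derivatives.

## 1. Preliminaries

Throughout, $X$ is a real linear space, $K\subset X$, and $x^*\in\ker K$, that is, $[x^*,x]\subset K$ for all $x\in K$. The space $Y\ne\{0\}$ is a separable real Banach space with dual $Y'$. An *ordering cone* is a closed convex cone $C\ne Y$ with nonempty interior. Its positive polar is $C'$ and its lineality space is $\ell(C)=C\cap(-C)$. The cone is *pointed* if $\ell(C)=\{0\}$.

For $f:K\to Y$ put

$$q_f(x,t)=\frac1t\big(f(x+t(x^*-x))-f(x)\big),\qquad x\in K,\quad 0<t\le1 .$$

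We write $f\in IAR^+(K,x^*)$ if $q_f(x,t)\in-C$ for all $x$ and $t$. This says that $f$ is $C$-increasing along the rays starting at $x^*$. For $Y=\mathbb R$, $C=\mathbb R_+$ we write $IAR(K,x^*)$. By separation, $f\in IAR^+(K,x^*)$ if and only if $\langle\xi,f\rangle\in IAR(K,x^*)$ for all $\xi\in C'$. The point $x^*$ is a *$w$-minimizer* if $f(K)$ does not meet $f(x^*)-\operatorname{int}C$.

We write $\phi\in RLSC(K,x^*)$ if $\phi:K\to\mathbb R$ is lower semicontinuous on each segment $[x^*,x]$, $x\in K$. We shall use the scalar theorem in the following form.

**Proposition 1** ([3]; see also [4, Corollary 2]). *If $\phi\in RLSC(K,x^*)$ and $\liminf_{t\to0^+}q_\phi(x,t)\le0$ for all $x\in K$, then $\phi\in IAR(K,x^*)$.*

A *compactification* of $Y$ is a compact Hausdorff space $\hat Y$ that contains $Y$ as a dense subset, the inclusion being continuous. We do not require the inclusion to be a topological embedding. The symbol $\operatorname{cl}$ denotes closure in $\hat Y$. We write $\hat Y_1\succeq\hat Y_2$ if the identity of $Y$ extends to a continuous map $\hat Y_1\to\hat Y_2$.

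A compactification is *invariant* if each map $y\mapsto\lambda y+a$, with $\lambda>0$ and $a\in Y$, extends continuously to $\hat Y$. The extensions are then homeomorphisms.

For a finite-dimensional space $Z$, the cosmic space $\tilde Z$ consists of $Z$ and the elements $v_\infty$, $v\ne0$, where $v_\infty=w_\infty$ if and only if $w$ is a positive multiple of $v$. A net $z_i$ in $Z$ tends to $v_\infty$ if $\|z_i\|\to\infty$ and $z_i/\|z_i\|\to v/\|v\|$. The space $\tilde Z$ is homeomorphic to a closed ball. It is invariant, and translations and dilations fix its infinite elements. In particular $\tilde{\mathbb R}=\overline{\mathbb R}=[-\infty,+\infty]$.

The Dini derivative in $\hat Y$ is the Painlevé–Kuratowski upper limit

$$\hat f'(x,x^*-x)=\bigcap_{0<\delta\le1}\operatorname{cl}\{q_f(x,t)\mid0<t<\delta\},$$

and the corresponding VI is

$$\hat f'(x,x^*-x)\cap\operatorname{cl}(-C)\ne\emptyset,\qquad x\in K.\tag{2}$$

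For $Y=\mathbb R^m$ and $\hat Y=\tilde Y$ this is the extended VI of [4].

We say that $\hat Y$ is *exact for $C$* if the following holds for all $X$, $K$, $x^*$ and all $f:K\to Y$ with $\langle\xi,f\rangle\in RLSC(K,x^*)$ for every $\xi\in C'$:

$$x^*\text{ solves (2)}\iff f\in IAR^+(K,x^*).$$

**Lemma 1.** *Let $\hat Y$ be a compactification of $Y$.*

*(i) If $q_f(x,t)\in-C$ for some arbitrarily small values of $t$, then (2) holds at $x$. In particular, $f\in IAR^+(K,x^*)$ implies that $x^*$ solves (2).*

*(ii) If $\hat Y$ is exact for all half-spaces $\{\xi\ge0\}$, $\xi\in Y'\setminus\{0\}$, then it is exact for all ordering cones.*

*Proof.* Part (i) follows from compactness. For (ii), a solution of (2) for $C$ is also a solution for each half-space $\{\xi\ge0\}$ with $\xi\in C'\setminus\{0\}$. Hence $\langle\xi,f\rangle\in IAR(K,x^*)$ for all $\xi\in C'$. $\square$

Thus only the implication from (2) to $IAR^+$ is in question.

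## 2. A curve with large Dini derivatives

The next lemma is the main tool. The device of inserting Cantor type functions into the gaps of a Cantor set, and repeating this indefinitely, comes from Besicovitch's function without one-sided derivatives [1]; see also [2].

**Lemma 2.** *Let $C$ be an ordering cone and $e\in\operatorname{int}C$. There is a continuous $g:[0,1]\to Y$, with $g(0)=0$ and $g(1)=e$, such that every $s\in[0,1)$ has at least one of the following properties.*

*(A) There are points $t>s$ arbitrarily close to $s$ with $g(t)-g(s)\in-C$.*

*(B) There is $a\in Y$ such that each point of $a+C$ is the norm limit of $(g(t_k)-g(s))/(t_k-s)$ for some sequence $t_k\to s^+$.*

*Proof.* **A. The Cantor set.** Let $[0,1]$ be the interval of generation $0$. For $n\ge1$, remove from the middle of each interval of generation $n-1$ an open *gap* of generation $n$, of length $4^{-n}$. The remaining closed intervals form generation $n$. Let $E$ be the resulting Cantor set, and let $|\cdot|$ denote Lebesgue measure. An interval of generation $n$ has length $2^{-n-1}+2^{-2n-1}$ and meets $E$ in measure $2^{-n-1}$. In particular $|E|=1/2$.

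Let $E^*$ be $E$ without the point $1$ and the left ends of the gaps, and let $s\in E^*$. For infinitely many $n$, the point $s$ lies in the left one of the two intervals of generation $n-1$ contained in some interval of generation $n-2$. For such $n$, let $J_n$ be the gap of generation $n$ in the right one. For $t$ in the closure of $J_n$ we have

$$2^{-n-1}\le t-s\le2^{2-n},\qquad|[s,t]\setminus E|\le2^{3-2n},$$

and hence

$$1-2^{4-n}\le\frac{|E\cap[s,t]|}{t-s}\le1.\tag{3}$$

**B. The basic function.** Let $(z_j)$ be a dense sequence in $\{z\in C\mid\|z\|=1\}$. Divide the closure of each gap of generation $n$ into $n$ equal closed *cells*. Call the closed left half of a cell an *ascent* and the closed right half a *descent*.

Define $w:[0,1]\to C$ to be $0$ on $E$ and at the ends of all cells, $z_j/n$ at the midpoint of the $j$-th cell of each gap of generation $n$, and affine on ascents and descents. Then $w$ is continuous and $\|w\|\le1$. For $d\in C\setminus\{0\}$ put

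$$\psi_d(t)=2\,|E\cap[0,t]|\,d+\tfrac12\|d\|\,w(t).$$

This function is continuous with values in $C$, and

$$\psi_d(0)=0,\qquad\psi_d(1)=d,\qquad\|\psi_d(t)-td\|\le\tfrac32\|d\|.$$

It takes the same value at both ends of a cell. On an ascent in a gap of generation $n$ it is affine, with increment in $C$ of norm $\|d\|/(2n)$. On a descent it is affine, with increment in $-C$.

Fix $s\in E^*$, an index $j$ and $\lambda>0$. As $t$ runs through the descent of the $j$-th cell of $J_n$, the vector $\frac12\|d\|w(t)/(t-s)$ moves continuously on the ray $\mathbb R_+z_j$, from norm at least $2^{n-3}\|d\|/n$ to $0$. For large $n$ it therefore equals $\lambda z_j$ at some point $t_n$ of this descent. By (3),

$$\frac{\psi_d(t_n)-\psi_d(s)}{t_n-s}\to2d+\lambda z_j .$$

The vectors $\lambda z_j$ are dense in $C$. So every point of $2d+C$ is a limit of difference quotients of $\psi_d$ at $s$, taken along points $t\to s^+$ that lie in descents.

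**C. Iteration.** Put $g_0(t)=te$ and call $[0,1]$ the ascent of level $0$. Suppose that $g_k$ is affine on each ascent $[\alpha,\beta]$ of level $k$, with increment $d\in C\setminus\{0\}$ depending on the ascent. Put

$$g_{k+1}(t)=g_k(\alpha)+\psi_d\Big(\frac{t-\alpha}{\beta-\alpha}\Big),\qquad t\in[\alpha,\beta],$$

and $g_{k+1}=g_k$ outside these ascents. The increasing affine map of $[0,1]$ onto $[\alpha,\beta]$ carries the cells, ascents and descents of part B to cells, ascents and descents of level $k+1$. It carries $E^*$ to a set of points that we call *special* of level $k+1$.

The ascents of level $k$ are pairwise disjoint and have length at most $8^{-k}$. By induction, their increments have norm at most $2^{-k}\|e\|$, and for each $\varepsilon>0$ only finitely many of these norms exceed $\varepsilon$. Therefore $g_{k+1}-g_k$ is continuous and has norm at most $\frac32\,2^{-k}\|e\|$. The functions $g_k$ converge uniformly to a continuous $g$, with $g(0)=0$ and $g(1)=e$.

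Outside the interiors of the ascents of level $k$ we have $g=g_k$. This applies to the descents, the special points and the ends of cells of level $k$. Since each $\psi_d$ has values in $C$, induction on $l\ge k$ shows that $g_l(t)\in g_k(\alpha)+C$ on each ascent $[\alpha,\beta]$ of level $k$. Hence

$$g(t)\in g(\alpha)+C,\qquad t\in[\alpha,\beta].\tag{4}$$

**D. Conclusion.** Suppose $s\in[\alpha,\beta)$ for an ascent $[\alpha,\beta]$ of level $k$. Then $s$ is special of level $k+1$, or $s\in[\alpha',\beta')$ for a descent or an ascent $[\alpha',\beta']$ of level $k+1$. So there are three cases for $s\in[0,1)$.

If $s$ is special of some level, part B gives (B) with $a=2d/(\beta-\alpha)$.

If $s$ lies in a descent and is not its right end, then (A) holds.

Otherwise $s\in[\alpha_k,\beta_k)$ for ascents of all levels $k\ge1$. Let $\gamma_k=2\beta_k-\alpha_k$ be the right end of the corresponding cell. Then $\gamma_k\to s^+$, and (4) gives $g(\gamma_k)=g(\alpha_k)\in g(s)-C$. Thus (A) holds. $\square$

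The lemma shows that an exact compactification must separate $-C$ from a translate of $C$.

**Theorem 1.** *Let $\hat Y$ be a compactification of $Y$ and $C$ an ordering cone. Suppose that*

$$\operatorname{cl}(-C)\cap\operatorname{cl}(a+C)\ne\emptyset\tag{5}$$

*for every $a\in Y$. Then there is a continuous $f:[0,1]\to Y$ for which $x^*=1$ solves (2) but is not a $w$-minimizer. In particular, $\hat Y$ is not exact for $C$. If $\hat Y$ is invariant, it suffices to assume (5) for one $a\in\operatorname{int}C$.*

*Proof.* Let $f=g$ be the function of Lemma 2. At $x=1$ the inequality (2) is trivial. For $x<1$ and $h=t(1-x)$ we have

$$q_f(x,t)=(1-x)\,\frac{g(x+h)-g(x)}h .$$

If $x$ has property (A), then (2) holds at $x$ by Lemma 1. If $x$ has property (B), the closed set $\hat f'(x,1-x)$ contains $(1-x)a+C$. It then contains the closure of this set, and meets $\operatorname{cl}(-C)$ by (5). So $x^*=1$ solves (2), although $f(0)=f(x^*)-e\in f(x^*)-\operatorname{int}C$.

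Now let $\hat Y$ be invariant and let (5) hold for some $a\in\operatorname{int}C$. Applying dilations, we get (5) for $\lambda a$, $\lambda>0$. For any $b\in Y$ we have $\lambda a+C\subset b+C$ when $\lambda$ is large. Hence (5) holds for $b$. $\square$

## 3. Cones with a given lineality space

A cone in a finite-dimensional space is *simplicial* if it is generated by a basis.

**Theorem 2.** *Let $L\ne Y$ be a closed subspace of finite codimension, and let $\pi:Y\to Z=Y/L$ be the quotient map. For an invariant compactification $\hat Y$ the following are equivalent.*

*(a) $\hat Y$ is exact for every ordering cone with lineality space $L$.*

*(b) For every cone $C=\pi^{-1}(D)$ with $D$ simplicial, and every continuous $f:[0,1]\to Y$, each solution of (2) is a $w$-minimizer.*

*(c) The map $\pi$ extends to a continuous map $\hat\pi:\hat Y\to\tilde Z$.*

*Proof.* Clearly (a) implies (b).

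Assume (b). Let $\Gamma$ be the closure of $\{(y,\pi y)\mid y\in Y\}$ in $\hat Y\times\tilde Z$. It projects onto $\hat Y$. A map into a compact space with closed graph is continuous. So to prove (c) it is enough to rule out that $(p,z_1),(p,z_2)\in\Gamma$ with $z_1\ne z_2$. Suppose this happens.

For $b\in Y$, the set $\Gamma$ is preserved by translating the first coordinate by $b$ and the second by $\pi b$. After such a translation we may assume that each $z_i$ equals $v_i$ or $(v_i)_\infty$, where $v_1,v_2\in Z\setminus\{0\}$ and $v_2$ is not a positive multiple of $v_1$. Indeed, if both $z_i$ are infinite, this already holds. If both are finite, we move their midpoint to $0$. If one is finite and the other is $v_\infty$, we move the finite one to $-v$.

The segment $[-v_1,v_2]$ does not contain $0$, so some linear functional $\zeta$ is positive on it. Project the segment radially to $\{\zeta=1\}$ and enclose the image in the interior of a simplex of this hyperplane. This gives a simplicial cone $D$ with $-v_1,v_2\in\operatorname{int}D$. Put $C=\pi^{-1}(D)$ and choose $a$ with $\pi a=v_2/2$. Then $a\in\operatorname{int}C$.

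There is a net in $Y$ that tends to $p$ and whose image under $\pi$ tends to $z_1$. This net eventually lies in $-C$. There is also a net that tends to $p$ and whose image tends to $z_2$. It eventually lies in $a+C$. So $p\in\operatorname{cl}(-C)\cap\operatorname{cl}(a+C)$, and Theorem 1 contradicts (b).

Assume (c) and let $\ell(C)=L$. Then $C=\pi^{-1}(D)$, where $D=\pi(C)$ is a pointed closed convex cone. Hence $\operatorname{int}D'$ is dense in $D'$. Let $x^*$ solve (2), where $f$ satisfies the semicontinuity assumption. Fix $x\in K$ and take $p\in\hat f'(x,x^*-x)\cap\operatorname{cl}(-C)$.

The point $\hat\pi(p)$ either lies in $-D$ or equals $v_\infty$ with $v\in-D\setminus\{0\}$. Since $\tilde Z$ is metrizable, $\pi q_f(x,t_k)\to\hat\pi(p)$ for some $t_k\to0^+$. For $\zeta\in\operatorname{int}D'$ it follows that $\langle\zeta,\pi q_f(x,t_k)\rangle$ has a limit in $[-\infty,0]$. Since $\zeta\circ\pi\in C'$, Proposition 1 gives $\langle\zeta,\pi f\rangle\in IAR(K,x^*)$. By density this holds for all $\zeta\in D'$, so $f\in IAR^+(K,x^*)$. With Lemma 1 this proves (a). $\square$

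**Remark 1.** For $Y=\mathbb R^m$ and $L=\{0\}$, the last part of the proof shows that Example 6 of [4] has no counterpart with a pointed cone, a point left open there.

## 4. The least exact compactifications

Identify $y\in Y$ with the family $(\langle\xi,y\rangle)_{\xi\in Y'}$, and let $Y^a$ be the closure of $Y$ in the product $\overline{\mathbb R}^{\,Y'}$. This is an invariant compactification, since translations and dilations act coordinatewise. For $Y=\mathbb R^m$ it is the astral space of [8], and we keep the name in general.

**Theorem 3.** *An invariant compactification $\hat Y$ of a separable Banach space $Y$ is exact for all ordering cones if and only if $\hat Y\succeq Y^a$. In particular, $Y^a$ is the least invariant compactification with this property.*

*Proof.* By Lemma 1, we need only consider half-spaces. Apply Theorem 2 with $L=\ker\xi$, $\xi\in Y'\setminus\{0\}$, and $\tilde Z=\overline{\mathbb R}$. It shows that $\hat Y$ is exact for all half-spaces if and only if every $\xi\in Y'$ extends to a continuous map $\hat Y\to\overline{\mathbb R}$. This is the same as $\hat Y\succeq Y^a$. $\square$

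The invariance assumption cannot be omitted.

**Example 1.** Let $Y=\mathbb R^2$. Obtain $\hat Y$ from $Y^a$ by identifying the limits of the sequences $(n,1)$ and $(n,2)$. The second coordinate does not extend continuously to $\hat Y$, so $\hat Y\not\succeq Y^a$. However, every linear functional has the same sign at the two identified points. So if (2) holds in $\hat Y$ for a half-space $\{\xi\ge0\}$, the derivative in $Y^a$ contains a point at which $\xi$ is nonpositive. By Proposition 1 and Lemma 1, $\hat Y$ is exact for all ordering cones.

Now let $Y=\mathbb R^m$. We use the following facts from [8] (see Section 1.2 there for a summary). The space $Y^a$ is first countable. Each of its points is the limit of exactly one sequence

$$n^kv_1+n^{k-1}v_2+\dots+nv_k+y,\qquad n\to\infty,\tag{6}$$

where $0\le k\le m$, the vectors $v_1,\dots,v_k$ are orthonormal, and $y$ is orthogonal to all of them. The number $k$ is the *rank* of the point, and we call $v_1,\dots,v_k$ its *directions*.

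For $1\le r\le m$, embed $Y$ by the quotient maps $\pi_L$ into

$$\prod_{\dim L<r}\widetilde{Y/L},$$

where $L$ runs over linear subspaces. Let $Y_r$ be the closure of $Y$ in this product. It is an invariant compactification.

**Theorem 4.** *Let $Y=\mathbb R^m$ and $1\le r\le m$.*

*(i) An invariant compactification $\hat Y$ is exact for all ordering cones with $\dim\ell(C)<r$ if and only if $\hat Y\succeq Y_r$.*

*(ii) $Y_r$ is exact for an ordering cone $C$ if and only if $\dim\ell(C)<r$.*

*(iii) $Y_r$ is the quotient of $Y^a$ in which two distinct points are identified exactly when both have rank at least $r$ and their first $r$ directions agree. In particular, $Y_1=\tilde Y$ and $Y_m=Y^a$.*

*Proof.* The relation $\hat Y\succeq Y_r$ means that $\pi_L$ extends continuously to $\hat Y$ whenever $\dim L<r$. So (i) follows from Theorem 2. It gives the "if" part of (ii).

Along the sequence (6), the map $\pi_L$ has the limit

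$$\begin{cases}(\pi_Lv_i)_\infty,&\text{if }v_i\text{ is the first direction outside }L,\\ \pi_Ly,&\text{if all directions lie in }L.\end{cases}\tag{7}$$

Suppose that $\ell(C)$ contains orthonormal vectors $v_1,\dots,v_r$. Put $y_n=n^rv_1+\dots+nv_r$. Then $y_n\in-C$ and $a+y_n\in a+C$ for every $a\in Y$. No subspace of dimension less than $r$ contains all the $v_i$, so $y_n$ and $a+y_n$ have the same limit in $Y_r$. By Theorem 1, $Y_r$ is not exact for $C$. This completes (ii).

By Theorem 3 and (i), the identity extends to a continuous surjection $Y^a\to Y_r$. It is a quotient map by compactness, and its components are given by (7). Two points that share their first $r$ directions therefore have the same image.

Now take two distinct points that do not. Let $v_1,\dots,v_j$, with $0\le j<r$, be the longest common initial part of their lists of directions, and let $L$ be its span. Identify $Y/L$ with $L^\perp$. The $L$-component of each point is $(v_{j+1})_\infty$ if the point has a $(j+1)$-th direction, and is its finite part $y$ otherwise. By the choice of $j$ these two components differ. $\square$

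**Remark 2.** In [4] the derivative is described by sequences $t_k\to0^+$. This gives the same set in each $Y_r$. Indeed, by compactness a point of the derivative in $Y_r$ is the image of a point of the derivative in $Y^a$, and $Y^a$ is first countable.

In infinite dimensions, no first countable invariant compactification is exact for all ordering cones. To see this, take a biorthogonal system $(y_n,\xi_n)$ with $\|\xi_n\|\le2^{-n}$. In a first countable compactification some subsequence $y_{n_k}$ converges. The functional $\sum_k(-1)^k\xi_{n_k}$ takes the values $(-1)^k$ on it and so has no continuous extension. Theorem 3 now applies.

## 5. Metrizable compactifications

It is shown in [8] that astral space is not metrizable for $m\ge2$. The next theorem shows that this cannot be avoided, even without invariance. It also shows that the metrizable space used in [4] has no substitute in infinite dimensions.

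**Theorem 5.** *Let $\hat Y$ be any compactification of a separable Banach space $Y$. Suppose that one of the following holds.*

*(a) $\dim Y\ge2$, and $\hat Y$ is exact for all ordering cones with $\dim\ell(C)=1$.*

*(b) $\dim Y=\infty$, and $\hat Y$ is exact for all pointed ordering cones.*

*Then every base of the topology of $\hat Y$ has at least the cardinality of the continuum. In particular, $\hat Y$ is not metrizable.*

*Proof.* Suppose first that $\hat Y$ is exact for ordering cones $C_\alpha$, $\alpha\in\mathbb R$, such that

$$C_\alpha'\cap C_\beta'=\{0\}\qquad(\alpha\ne\beta).\tag{8}$$

By Theorem 1 there are points $a_\alpha$ with $\operatorname{cl}(-C_\alpha)\cap\operatorname{cl}(a_\alpha+C_\alpha)=\emptyset$. Given a base, compactness provides a finite union $O_\alpha$ of basic sets that contains $-C_\alpha$ and misses $a_\alpha+C_\alpha$.

For $\beta\ne\alpha$, the convex cone $C_\alpha+C_\beta$ has interior points, and its polar is $\{0\}$ by (8). So it equals $Y$, and $-C_\beta$ meets $a_\alpha+C_\alpha$. Hence $O_\beta\ne O_\alpha$. The base thus has at least continuum many finite subsets, and therefore at least continuum many elements. It remains to find the cones.

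In case (a), write $Y=\mathbb R^2\oplus Y_0$ with $Y_0$ closed, and put

$$C_\alpha=\{(y_1,y_2,y_0)\mid y_1+\alpha y_2\ge\|y_0\|\}.$$

Then $\dim\ell(C_\alpha)=1$. Each nonzero element of $C_\alpha'$ restricts on $\mathbb R^2$ to a positive multiple of $y_1+\alpha y_2$. This gives (8).

In case (b), choose functionals $\eta_n\in Y'$ that separate the points of $Y$ and satisfy $\|\eta_n\|\to0$. The closed convex hull $W$ of the $\pm\eta_n$ is norm compact. Since $Y'$ is not $\sigma$-compact, there are $\xi_0,\xi_1\in Y'$ that are linearly independent modulo $\operatorname{span}W$. Put

$$B_\alpha=\xi_0+\alpha\xi_1+W,\qquad C_\alpha=\{y\mid\langle\xi,y\rangle\ge0\text{ for all }\xi\in B_\alpha\}.$$

The set $B_\alpha$ is compact and convex and does not contain $0$. By weak\* separation, $C_\alpha$ has interior points and $C_\alpha'=\mathbb R_+B_\alpha$. All $\eta_n$ vanish on $\ell(C_\alpha)$, so $C_\alpha$ is pointed. Passing to the quotient by $\operatorname{span}W$ gives (8). $\square$

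For one fixed cone, exactness of an invariant metrizable compactification can be decided completely. The proof uses the Baire category method for differential inclusions (see [7]).

**Theorem 6.** *Let $\hat Y$ be an invariant metrizable compactification of a separable Banach space $Y$, and let $C$ be an ordering cone. Then $\hat Y$ fails to be exact for $C$ if and only if there is a closed convex cone $Q\subset Y$, with $Q\supsetneq-C$, such that*

$$Q=\overline{\operatorname{conv}}\,(Q\cap U)\quad\text{for every open }U\subset\hat Y\text{ containing }\operatorname{cl}(-C).\tag{9}$$

*Here the convex hull is closed in norm, and $Q=Y$ is allowed.*

*Proof.* Suppose that $f$ satisfies the semicontinuity assumption, $x^*$ solves (2), and $f\notin IAR^+(K,x^*)$. Let $Q$ be the closed convex cone generated by $-C$ and all the quotients $q_f(x,t)$. Then $Q\ne-C$.

Fix $U$ as in (9), and let $\xi\in Y'$ satisfy $\xi\le\beta$ on $Q\cap U$. Since $-C\subset Q\cap U$, we have $\xi\in C'$ and $\beta\ge0$. For each $\varepsilon>0$, the set $\varepsilon U$ is again an open set containing $\operatorname{cl}(-C)$. So for each $x$ there are arbitrarily small $t$ with $q_f(x,t)\in Q\cap\varepsilon U$, and for these $\langle\xi,q_f(x,t)\rangle\le\varepsilon\beta$. Proposition 1 gives $\langle\xi,f\rangle\in IAR(K,x^*)$. Hence $\xi\le0\le\beta$ on $Q$, and (9) follows by separation.

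Conversely, let $Q\supsetneq-C$ satisfy (9). Let $U_n$ be the open $1/n$-neighborhood of $\operatorname{cl}(-C)$ in a metric on $\hat Y$. Let $\mathcal G$ be the set of continuous $g:[0,2]\to Y$ with $g(t)-g(s)\in Q$ whenever $s<t$. It is complete in the uniform metric. Let $\mathcal G_n$ consist of those $g\in\mathcal G$ such that for every $s\in[0,1]$ there is $h\in(0,1/n)$ with

$$\frac{g(s+h)-g(s)}h\in U_n .$$

For fixed $h$ this condition is open in $(g,s)$. Since $[0,1]$ is compact, $\mathcal G_n$ is open in $\mathcal G$.

The set $\mathcal G_n$ is also dense. By interpolation, any $g\in\mathcal G$ is uniformly close to a continuous piecewise affine function with slopes in $Q$. By (9), a small change of the slopes puts them in $\operatorname{conv}(Q\cap U_n)$. Each affine piece can then be replaced by a fine zigzag with the same end values and slopes in $Q\cap U_n$. The resulting function belongs to $\mathcal G_n$.

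The condition $g(1)-g(0)\notin-C$ defines a nonempty open subset of $\mathcal G$. By Baire's theorem, some $g\in\bigcap_n\mathcal G_n$ satisfies it. At each $s\in[0,1)$ the right difference quotients of $g$ have a cluster point in $\operatorname{cl}(-C)$. By invariance this remains true after multiplying them by $1-s$. So for $f=g|_{[0,1]}$ the point $x^*=1$ solves (2), while $f\notin IAR^+([0,1],1)$. $\square$

The last example shows that for a single cone, exactness is not determined by the directions in which $\operatorname{cl}(-C)$ can be approached. This happens even for the Pareto cone.

**Example 2.** Let $Y=\mathbb R^2$, $C=\mathbb R^2_+$, $v=(1,-1)$ and $\sigma(y)=y_1+y_2$. Let $Y_\sigma$ be the closure of $Y$ in $\tilde Y\times\overline{\mathbb R}$ under the map $y\mapsto(y,\sigma(y))$. In $Y_\sigma$ consider the points

$$p_\pm=\lim_n\big(nv\pm\sqrt n\,(1,1)\big),\qquad p_0=\lim_n(-n,-n).$$

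They are fixed by translations and dilations. Identifying $p_0$ with $p_+$, or with $p_-$, gives invariant metrizable compactifications $\hat Y_+$ and $\hat Y_-$. In both, $\operatorname{cl}(-C)$ can be approached in the additional direction $v\notin-C$.

The space $\hat Y_-$ is not exact for $C$. Indeed, the cone $Q=-C+\mathbb R_+v$ contains the points $nv-\sqrt n\,(1,1)$ and therefore satisfies (9).

The space $\hat Y_+$ is exact for $C$. Let $x^*$ solve (2) in $\hat Y_+$, with $f$ satisfying the semicontinuity assumption. At each $x$, some sequence $q_f(x,t_k)$, $t_k\to0^+$, converges in $Y_\sigma$ to $p_+$ or to a point in the closure of $-C$. For $\mu>1$ the functional $y_1+\mu y_2$ has a nonpositive limit along this sequence. So $f_1+\mu f_2\in IAR(K,x^*)$ by Proposition 1. Letting $\mu\to1$ gives $\sigma(q_f(x,t))\le0$ for all $x$ and $t$. Hence the limit $p_+$ never occurs, and $x^*$ solves (2) in $\tilde Y$. Theorem 4 gives $f\in IAR^+(K,x^*)$.

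## 6. Final remarks

The necessary conditions in Theorems 2–5 all come from Theorem 1. They therefore remain necessary if we only ask that solutions of (2) be $w$-minimizers, and only for continuous functions on an interval. Continuity of the data and a weaker solution concept do not reduce the infinite elements required for these families of cones.

Two questions remain. Theorem 2 concerns lineality spaces of finite codimension, and we do not know whether an infinite-dimensional separable Banach space has a least invariant compactification exact for all pointed cones. By Theorem 5 it could not be metrizable. Also, the second half of the proof of Theorem 6 needs a countable base of neighborhoods of $\operatorname{cl}(-C)$. We have no criterion for a single general cone and an arbitrary invariant compactification.
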